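# Weighted $\ell_1$-summability and optimal deep ReLU neural network approximation for parametric elliptic PDEs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study elliptic PDEs with affine or lognormal inputs under the condition $\sum_j\rho_j|\psi_j|\in L_\infty$, $(\rho_j^{-1})\in\ell_q$. This condition is known to give weighted $\ell_2$-summability of the polynomial chaos coefficients of the solution, and the convergence rate $1/q$. We prove that the gradients of these coefficients are in fact weighted $\ell_1$-summable, pointwise in space. As a consequence, one deep ReLU neural network approximates all bounded linear functionals of the solution at any rate below $1/q+1/2$. No network of any depth can guarantee a larger rate. Affine inputs may be merely measurable, while lognormal inputs are assumed to have Hölder continuous realizations. The proof rests on a new inequality: for every uniformly elliptic scalar coefficient, the projection onto gradients is bounded on $L_2(D,\ell_p)$ for all $1<p<\infty$, although it need not be bounded on $L_p(D)$.

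## 1 Introduction

This paper determines the best convergence rate at which deep ReLU neural networks approximate linear quantities of interest of parametric elliptic PDEs. To do so, we strengthen the summability property on which the existing theory is built.

Let $D\subset\mathbb R^d$ be a bounded Lipschitz domain, $V:=H_0^1(D)$ with norm $\|\nabla v\|_{L_2(D)}$, and $f\in V'$. Let $u(\mathbf y)\in V$ be the weak solution of
$$-\operatorname{div}(a(\mathbf y)\nabla u(\mathbf y))=f. \tag{1.1}$$
In the *lognormal case*, $\mathbf y$ ranges over $\mathbb U^\infty=\mathbb R^\infty$ with the standard Gaussian product measure $\mu$, and
$$a(\mathbf y)=\exp(b(\mathbf y)),\qquad b(\mathbf y)=\sum_jy_j\psi_j .$$
In the *affine case*, $\mathbb U^\infty=[-1,1]^\infty$, the measure $\mu$ is the product of Jacobi probability measures with parameters $\alpha_1,\alpha_2>-1$, and
$$a(\mathbf y)=\bar a+\sum_jy_j\psi_j .$$
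Here $\bar a,\psi_j\in L_\infty(D)$. Fix $0<q<\infty$.

**Assumption A$_q$.** There is a positive sequence $(\rho_j)$ such that
$$(\rho_j^{-1})\in\ell_q(\mathbb N),\qquad \Big\|\sum_j\rho_j|\psi_j|\Big\|_{L_\infty(D)}<\infty . \tag{1.2}$$
In the affine case, $\operatorname{ess\,inf}(\bar a-\sum_j|\psi_j|)>0$. In the lognormal case, there is $\alpha\in(0,1]$ such that $b(\mathbf y)\in C^\alpha(\overline D)$ almost surely.

Write $u=\sum_{\mathbf s\in\mathbb F}u_{\mathbf s}P_{\mathbf s}$ for the orthonormal Hermite or Jacobi generalized polynomial chaos (gpc) expansion. Bachmayr, Cohen, DeVore and Migliorati [4,5] showed that conditions of the type (1.2) give
$$\sum_{\mathbf s}(\sigma_{\mathbf s}\|u_{\mathbf s}\|_V)^2<\infty\quad\text{with}\quad(\sigma_{\mathbf s}^{-1})\in\ell_q(\mathbb F). \tag{1.3}$$
Starting from (1.3), Dũng, Nguyen and Pham [13] constructed networks $(\phi_{\mathbf s})$ of size $n$ for which $\Phi_n=\sum u_{\mathbf s}\phi_{\mathbf s}$ approximates $u$ in the Bochner space $L_2(\mathbb U^\infty,V,\mu)$ with error $O((n/\log n)^{-1/q})$.

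The function $\Phi_n$ has coefficients in $V$. It becomes an ordinary network once a functional $G\in V'$ is applied, and $G(u)$ is often what one wants to compute. The theory based on (1.3) gives $G(u)$ the same rate $1/q$ as $u$.

Our main contribution is the estimate
$$\Big\|\sum_{\mathbf s}\sigma_{\mathbf s}|\nabla u_{\mathbf s}|\Big\|_{L_2(D)}<\infty\quad\text{with}\quad(\sigma_{\mathbf s}^{-1})\in\ell_{1/\tau}(\mathbb F), \tag{1.4}$$
valid under Assumption A$_q$ for every $0<\tau<1/q$ (Theorem 4.2). It yields networks of size at most $n$ such that
$$\sup_{\|G\|_{V'}\le1}\|G(u)-G(\Phi_n)\|_{L_2(\mu)}\le Cn^{-\tau-1/2}. \tag{1.5}$$
The same $\Phi_n$ has rate $\tau+\min(1/2,1/d)$ in $L_2(\mathbb U^\infty,L_2(D),\mu)$. In the affine case it has rate $\tau$ in $V$, uniformly in $\mathbf y$ (Theorem 4.4). The exponent $1/q+1/2$ is optimal (Theorem 4.5).

For example, let $(\psi_j)$ be a wavelet-type system with amplitudes $2^{-tl}$ on level $l$. The limiting rate for linear functionals rises from $t/d$ to $t/d+1/2$. For the Brownian bridge in the Schauder basis it rises from $1/2$ to $1$.

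We now compare these results with earlier work. The network rates in [13,23,27,28] come from emulating polynomial expansions. The summability results behind them, and the refinements in [12,14,24], estimate norms of the coefficients. In the $V$-norm the rate $1/q$ cannot be improved under (1.2), so such estimates cannot give (1.5). Stronger hypotheses on the inputs do give more. In particular, the affine rate $1/p-1/2$ is classical when $(\|\psi_j\|_{L_\infty})\in\ell_p$, $p<1$ [9], but that condition makes no use of local supports. Our uniform rate improves the exponent $1/q-1/2$, $q<2$, in [13]. For Kolmogorov widths, that improvement already follows from Li and Zhang [22]. To our knowledge, (1.4) and (1.5) are new.

Holomorphy on a polydisc does not suffice for estimates of this kind, by the examples of Bohnenblust and Hille [7]. We use instead the projection $\Pi_a$ onto gradients, and prove that it is bounded on $L_2(D,\ell_p)$ for all $1<p<\infty$ (Theorem 3.5). For measurable $a$, this operator is in general bounded on $L_p(D)$ only for $p$ near $2$ [25]. The usual extrapolation arguments give vector-valued inequalities only within the range of $L_p$-boundedness, see [2]. We get past this restriction by showing that every uniformly elliptic equation of the form (1.1) has a Lipschitz estimate across all scales at most points (Theorem 3.2).

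Several known ideas enter the proof.

- Theorem 3.2 uses the compactness method of Avellaneda and Lin [3], the coarse-grained matrices of quantitative homogenization [1], and comparison with harmonic coordinates as in [16]. A bounded submartingale replaces periodicity or ergodicity.
- Proposition 3.3 combines the good-$\lambda$ method of Caffarelli and Peral [8] with Lerner's sparse domination [21].
- Lemma 3.4 is a continuous version of the localization of electrical flows found by Schild, Rao and Srivastava [26]. Its heat kernel and entropy argument is modelled on the one for graphs, which we attribute to [18].

Our rates carry an arbitrarily small loss in the exponent, and the constants are not explicit. We do not know whether Hölder continuity can be dropped in the lognormal case, and we do not discretize the spatial variable. The networks are independent of $G$ but depend on $f$. Theorem 4.5 shows that this dependence is necessary.

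Section 2 collects facts about networks. Section 3 proves the vector-valued inequality. Section 4 applies it to (1.1).

**Notation.** The set $\mathbb F$ consists of the finitely supported sequences of nonnegative integers. We put $|\mathbf s|:=\sum_js_j$, $p_{\mathbf s}(\theta):=\prod_j(1+s_j)^\theta$ and $\mathcal L_2(X):=L_2(\mathbb U^\infty,X,\mu)$. Cubes are half-open and parallel to the axes. For a cube $Q$, we write $\ell(Q)$ for its side, $\lambda Q$ for its concentric dilate and $\langle v\rangle_Q$ for the mean of $v$. We put $\operatorname{osc}_Qv:=\langle|v-\langle v\rangle_Q|\rangle_Q$. Elements of $V$ and vector fields on $D$ are extended by zero. The maximal operator over cubes is $M$, matrices carry the Frobenius norm, and $p'$ is the exponent conjugate to $p$. Constants $C,c>0$ may change from line to line.

## 2 Deep ReLU neural networks

In this section we fix the network model, which is that of [13], and approximate a single gpc polynomial.

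Each hidden neuron applies $t\mapsto\max(t,0)$ to an affine function of the inputs and of neurons in earlier layers. The outputs are affine functions of the inputs and hidden neurons. The size $W$ is the number of nonzero weights and biases, and the depth $L$ is the number of layers. Sizes add under parallelization. Replacing the outputs by one linear combination of them does not increase the size.

**Lemma 2.1** ([13, Lemma 2.3], see also [27]). *Let $m\ge2$ and $\delta\in(0,1)$. A monomial of degree at most $m$ can be approximated on $[-1,1]^k$, with uniform error $\delta$, by a network of size $O(m\log(m/\delta))$ and depth $O(\log m\,\log(m/\delta))$.*

**Lemma 2.2.** *Let $m$ be sufficiently large and $p_{\mathbf s}(1)\le m$. There is a network $\phi_{\mathbf s}$ of size and depth at most $Cm^4$ with $\|P_{\mathbf s}-\phi_{\mathbf s}\|_{L_2(\mu)}\le2e^{-m}$. In the Jacobi case this bound holds in the uniform norm.*

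*Proof.* The polynomial $P_{\mathbf s}$ has at most $m$ monomials, each of degree at most $|\mathbf s|\le m$. By the three-term recurrence, the absolute values of its coefficients sum to at most $(Cm)^m$.

Clip every variable to $[-T,T]$ with two neurons, where $T=1$ in the Jacobi case and $T=m$ in the Gaussian case. In the latter case, $P_{\mathbf s}$ and its clipped version have $L_4(\mu)$-norm at most $(Cm)^{2m}$. They differ on a set of measure at most $2me^{-m^2/2}$. Their $L_2(\mu)$-distance is therefore at most $e^{-m}$ for large $m$.

Now apply Lemma 2.1 to each monomial in the clipped variables divided by $T$, with $\delta=e^{-m}(Cm)^{-2m}$. ∎

## 3 A vector-valued inequality for elliptic operators

In this section $a$ is a measurable function, bounded above and below by positive constants. Its *contrast* on a set is the ratio of its essential supremum to its essential infimum there. A function is *harmonic* if it is a weak solution of $\operatorname{div}(a\nabla h)=0$.

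Let $\|\cdot\|_a$ be the norm of $L_2(D,a\,dx)^d$, and let $\Pi_a$ be the orthogonal projection of this space onto $\nabla V$. For a family $g=(g_\nu)$ of vector fields, put $\Pi_ag:=(\Pi_ag_\nu)$ and
$$|g|_p:=\Big(\sum_\nu|g_\nu|^p\Big)^{1/p},\qquad\|g\|_{a,p}:=\Big(\int_D|g|_p^2\,a\,dx\Big)^{1/2}.$$

### 3.1 Gradients of harmonic functions

Suppose $1\le a\le\kappa$ on $\mathbb R^d$. There is $r=r(D,\kappa)\in(1,2)$ for which the following classical facts hold.

**(E1)** The operator $\Pi_a$ is bounded on $L_r(D)^d$ and on $L_{r'}(D)^d$, with norm at most $C(D,\kappa)$ [17,25].

**(E2)** Let $1\le\lambda_1<\lambda_2\le3$. Suppose that $h\in H^1(\lambda_2Q)$ is harmonic, or that $h\in V$ is harmonic in $D\cap\lambda_2Q$. Then
$$\sup_{\lambda_1Q}|h|+\ell(Q)\langle|\nabla h|^{r'}\rangle_{\lambda_1Q}^{1/r'}\le C(D,\kappa,\lambda_1,\lambda_2)\langle|h|\rangle_{\lambda_2Q}.$$
This combines local boundedness of subsolutions [19, Chapter 4], Caccioppoli's inequality, and the local form of Meyers' estimate.

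We also use that $|B(x,t)\setminus D|\ge ct^d$ for $x\notin D$ and $t>0$.

**Lemma 3.1.** *Let $a$ have contrast at most $\kappa$ on $D\cap3Q$. There is a function $K_Q\ge0$ with $\langle K_Q^{r'}\rangle_Q\le C(D,\kappa)$ such that every $h\in V$ which is harmonic in $D\cap3Q$ satisfies*
$$|\nabla h|\le K_Q\,\ell(Q)^{-1}\operatorname{osc}_{3Q}h\le CK_Q\langle|\nabla h|\rangle_{3Q}\quad\text{a.e. in }Q.$$

*Proof.* After multiplying $a$ by a constant and changing it outside $D\cap3Q$, we may assume $1\le a\le\kappa$.

If $\frac52Q\subset D$, replace each $h$ by $h-\langle h\rangle_{3Q}$. Otherwise each $h$ vanishes on a fixed fraction of $3Q$, so $|\langle h\rangle_{3Q}|\le C\operatorname{osc}_{3Q}h$. In both cases (E2) gives $\sup_{2Q}|h|\le C\operatorname{osc}_{3Q}h$.

The restrictions of these functions to $2Q$ form a linear space. Choose in it a complete orthonormal system $(h_i)$ for the norm $\langle h^2\rangle_{2Q}^{1/2}$. Applying (E2) to finite linear combinations gives $\sum_ih_i^2\le C$ a.e. in $\frac32Q$. By Minkowski's inequality and (E2),
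$$\Big\langle\Big(\ell(Q)^2\sum_i|\nabla h_i|^2\Big)^{r'/2}\Big\rangle_Q^{2/r'}\le C\sum_i\langle h_i^2\rangle_{\frac32Q}\le C.$$

Take $K_Q:=C\ell(Q)(\sum_i|\nabla h_i|^2)^{1/2}$. By (E2), the expansion of $h$ in $(h_i)$ may be differentiated termwise in $L_{r'}(Q)$. The first inequality now follows from the Cauchy–Schwarz inequality. The second is Poincaré's inequality. ∎

### 3.2 A Lipschitz estimate at most points

For a symmetric matrix field $I\le a\le\kappa I$ and a cube $Q$, define symmetric matrices $I\le A_*(Q)\le A(Q)\le\kappa I$ by
$$\xi\cdot A(Q)\xi:=\min_{v-\xi\cdot x\in H^1_0(Q)}\langle a\nabla v\cdot\nabla v\rangle_Q,\qquad \xi\cdot A_*(Q)\xi:=\min_{\langle\nabla v\rangle_Q=\xi}\langle a\nabla v\cdot\nabla v\rangle_Q .$$
Both equal $a$ if $a$ is constant. In general $\langle a^{-1}\rangle_Q^{-1}\le A(Q)\le\langle a\rangle_Q$.

Let $Q$ be partitioned into finitely many cubes $Q'$, and let $\mathbb E$ be the average over them, weighted by volume. Gluing minimizers gives $A(Q)\le\mathbb EA(Q')$. Since $A(Q)\ge0$, it follows that
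$$\mathbb E|A(Q')-A(Q)|^2\le\mathbb E|A(Q')|^2-|A(Q)|^2. \tag{3.1}$$

We need the compactness theorem for $G$-convergence, see [10, Chapter 22] and [20, Chapter 5]. Every sequence of such fields $a_j$ on a cube has a subsequence with a limit $\hat a$, $I\le\hat a\le\kappa I$, which has the following properties on every subcube $Q$.

- $A_j(Q)\to\hat A(Q)$ and $A_{*,j}(Q)\to\hat A_*(Q)$.
- If $a_j$-harmonic functions $h_j$ converge weakly in $H^1(Q)$ to $h$, then $h$ is $\hat a$-harmonic, and $a_j\nabla h_j\cdot\nabla h_j\to\hat a\nabla h\cdot\nabla h$ in distributions.

Put $e_Q(h):=\langle|\nabla h|^2\rangle_{3Q}^{1/2}$ and $m_Q(h):=\langle\nabla h\rangle_Q$.

**Theorem 3.2.** *Let $1\le a\le\kappa$ on $\mathbb R^d$ and $0<\delta<1$. Every cube $Q_0$ contains a measurable set $Z$ with $|Q_0\setminus Z|\le\delta|Q_0|$ and the following property. If $R'\subset R$ are dyadic subcubes of $Q_0$, $R'$ meets $Z$, and $h\in H^1(3R)$ is harmonic, then*
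$$e_{R'}(h)\le C(d,\kappa,\delta)\,e_R(h).$$

*Proof.* By scaling, let $Q_0=[0,1)^d$.

**Step 1. Regular cubes.** Let $j$ be a large integer. Call a cube *flat* if the left side of (3.1), for its partition into $2^{jd}$ equal cubes, is at most $1/j$. Sum (3.1), weighted by volume, over all dyadic subcubes of a cube $Q$. The right side telescopes, so the non-flat subcubes have total volume at most $j^2d\kappa^2|Q|$.

Consider the $3^d$ shifted dyadic grids
$$\{2^{-n}([0,1)^d+z+(-1)^nt):n\in\mathbb Z,\ z\in\mathbb Z^d\},\qquad t\in\{0,\tfrac13,\tfrac23\}^d.$$
Every cube lies in a member of one of them with at most six times its side. Call a dyadic cube $Q\subset Q_0$ *regular* if $3Q$ lies in a flat member of side at most $18\ell(Q)$. Each grid cube serves boundedly many $Q$, so
$$\sum_{Q\text{ not regular}}|Q|\le Cj^2. \tag{3.2}$$

We claim that there is $C_1=C_1(d,\kappa)\ge1$ with the following property. Given $k\ge2$ and $\varepsilon>0$, one can choose $j$ so that every regular $Q$ satisfies
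$$A_*(Q)\ge A(Q)-\varepsilon I, \tag{3.3}$$
$$|m_{Q'}(h)|\le C_1e_Q(h),\qquad e_{Q'}(h)\le C_1|m_{Q'}(h)|+C_12^{-k}e_Q(h), \tag{3.4}$$
for all harmonic $h\in H^1(3Q)$ and all dyadic $Q'\subset Q$ of side $2^{-k}\ell(Q)$.

Suppose not, and rescale counterexamples with $j\to\infty$ so that $Q$ is the unit cube. Along a subsequence, the flat cube $F\supset3Q$ and the cube $Q'$ are fixed, and the coefficients have a limit $\hat a$ on $F$.

For a fixed dyadic $F'\subset F$, flatness and gluing give $A_j(F')\le A_j(F)+o(1)I$. Thus $\hat A(F')\le\hat A(F)$. Since $\hat A(F)\le\mathbb E\hat A(F')$ in every generation, equality holds. Letting $F'$ shrink to Lebesgue points shows that $\hat a$ is constant. Hence (3.3) holds for large $j$.

Normalize the functions $h_j$ by $e_Q(h_j)=1$ and $\langle h_j\rangle_{3Q}=0$. A weak limit $h$ solves an equation with constant coefficients, so $|\nabla h|+|\nabla^2h|\le C(d,\kappa)$ on $2Q$. Moreover,
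$$m_{Q'}(h_j)\to m_{Q'}(h),\qquad\limsup_j e_{Q'}(h_j)\le\sqrt\kappa\,e_{Q'}(h).$$
So (3.4) also holds for large $j$, with $C_1$ independent of $k$. This contradiction proves the claim.

Fix $k$ with $C_12^{-k}(1+8C_1^2)\le\frac12$, put $\varepsilon:=1/(16d\kappa)$, and fix $j$ accordingly. From now on, *generation $n$* means side $2^{-kn}$, and only cubes of these sides are used.

**Step 2. Stopping cubes.** For a cube $R$, let $X_R:R\to\mathbb R^d$ have harmonic components and boundary values $x$. Declare $Q_0$ a stopping cube. The successors of a stopping cube $R$ are the maximal cubes $Q\subsetneq R$ satisfying at least one of:

(a) $Q$ is not regular;

(b) $|A(Q)-A(R)|>\varepsilon$;

(c) $|\langle\nabla X_R\rangle_Q-I|>\frac12$.

They are stopping cubes in turn. We show that the stopping cubes have total volume $S\le C(d,\kappa)$. It suffices to bound this volume uniformly when the construction is ended at a finite generation $N$.

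The stopping cubes satisfying (a) or (b) have total volume $S'\le C$. For (a) this is (3.2). For (b), telescoping (3.1) gives the bound $d\kappa^2/\varepsilon^2$.

Partition a stopping cube $R$ of generation below $N$ into its successors and the remaining cubes of generation $N$. Let $E$ be the union of the cubes satisfying (a) or (b). For a unit vector $\xi$ and a cube $Q$ of the partition, put $\zeta:=m_Q(\xi\cdot X_R)$. Then
$$\mathbb E\zeta=\xi,\qquad\mathbb E|\zeta|^2\le\mathbb E[\zeta\cdot A_*(Q)\zeta]\le\xi\cdot A(R)\xi\le\kappa.$$
Therefore
$$\mathbb E\big[\zeta\cdot A_*(Q)\zeta-2\zeta\cdot A(R)\xi+\xi\cdot A(R)\xi\big]\le0.$$

Outside $E$ we have $A_*(Q)\ge A(R)-2\varepsilon I$, so the bracket is at least $|\zeta-\xi|^2-2\varepsilon|\zeta|^2$. On $E$ it is at least $-\kappa^2$. Thus
$$\mathbb E\big[|\zeta-\xi|^2\mathbf 1_{R\setminus E}\big]\le2\varepsilon\kappa+\kappa^2|E|/|R|.$$
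Sum over the coordinate vectors $\xi$ and apply Chebyshev's inequality. The successors satisfying only (c) have total volume at most $|R|/2+4d\kappa^2|E|$. Hence
$$S\le1+S/2+(1+4d\kappa^2)S',$$
which bounds $S$.

Let $Z$ be the set of points that lie in at most $2S/\delta$ stopping cubes and have distance at least $\delta\ell(R)/(4dS)$ from the boundary of each of these cubes $R$. Each requirement removes volume at most $\delta/2$.

**Step 3. Iteration.** Fix $x\in Z$, and let $Q^n$ be the cube of generation $n$ containing $x$. Write $e_n,m_n$ for $e_{Q^n},m_{Q^n}$. Let $R=Q^{n_0}$ be a stopping cube, and let $n_1\le\infty$ be the generation of the next stopping cube containing $x$.

There is $n_*=n_*(d,\kappa,\delta)\ge1$ such that $3Q^n\subset R$ for $n\ge n_0+n_*$. If also $n+1<n_1$, then (3.4) and the failure of (a) and (c) give
$$e_{n+1}(\xi\cdot X_R)\le\tfrac32C_1|\xi|+\tfrac12e_n(\xi\cdot X_R).$$
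Since $\langle|\nabla(\xi\cdot X_R)|^2\rangle_R\le\kappa|\xi|^2$, we may enlarge $n_*$ so that
$$e_n(\xi\cdot X_R)\le4C_1|\xi|,\qquad n_0+n_*\le n<n_1. \tag{3.5}$$

Let $i$ lie in this range and let $h$ be harmonic in $3Q^i$. Put $h_i:=h$. While $n+1<n_1$, put $h_{n+1}:=h_n-\xi_n\cdot X_R$, choosing $\xi_n$ so that $m_{n+1}(h_{n+1})=0$. This is possible because (c) fails, and
$$|\xi_n|\le2|m_{n+1}(h_n)|\le2C_1e_n(h_n).$$
By (3.4) and (3.5),
$$e_{n+1}(h_{n+1})\le C_12^{-k}e_n(h_{n+1})\le C_12^{-k}(1+8C_1^2)e_n(h_n)\le\tfrac12e_n(h_n).$$
Summing the corrections gives $e_n(h)\le(1+16C_1^2)e_i(h)$ for $i\le n<n_1$.

There are at most $2S/\delta$ ranges (3.5), and boundedly many generations outside them. Each remaining step increases $e_n(h)$ by a factor of at most $2^{kd/2}$. This proves the estimate for cubes of side $2^{-kn}$. Passing to arbitrary dyadic cubes costs one more bounded factor. ∎

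### 3.3 Coefficients of bounded contrast

**Proposition 3.3.** *If $a$ has contrast at most $\kappa$ on $D$ and $2<p<\infty$, then $\|\Pi_ag\|_{a,p}\le C(D,\kappa,p)\|g\|_{a,p}$ for every finite family $g$.*

*Proof.* We may assume $1\le a\le\kappa$ on $\mathbb R^d$. Let $Q$ be a dyadic subcube of a fixed cube containing $D$. Put
$$t:=p/r,\qquad\lambda_Q:=\langle|g|_p^r\rangle_{3Q}^{1/r},\qquad v:=\Pi_a(g\mathbf 1_{3Q}).$$

**Step 1. A good set.** We choose a compact set $Z\subset Q$ with $|Z|\ge\frac34|Q|$ such that:

- $Z$ has the property in Theorem 3.2;
- $\operatorname{dist}(Z,\partial D)\ge c\,\ell(Q)$;
- $\sum_\nu\big(M(|g_\nu|^r\mathbf 1_{3Q})\big)^t\le C\lambda_Q^p$ on $Z$.

The second requirement removes a small fraction of $Q$, because $\partial D$ is Lipschitz. So does the third, by the Fefferman–Stein inequality [15]
$$\big|\{|(M\varphi_\nu)|_t>z\}\big|\le Cz^{-1}\int|(\varphi_\nu)|_t\,dx .$$

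Let $\mathcal T$ be the family of dyadic subcubes of $Q$ that meet $Z$. If $R'\subset R$ belong to $\mathcal T$ and $h\in V$ is harmonic in $D\cap3R$, then
$$\langle|\nabla h|^r\rangle_{3R'}\le C\langle|\nabla h|^r\rangle_{3R}. \tag{3.6}$$
This is trivial if the sides are comparable. Otherwise choose a dyadic $R''$ between $R'$ and $R$, of side comparable to $\ell(R)$, such that $9R''$ lies in $3R$ and misses $\partial D$. If $9R''$ is outside $D$, then $h=0$ there. If it is inside, Theorem 3.2 and Lemma 3.1 give
$$e_{R'}(h)\le Ce_{R''}(h)\le C\langle|\nabla h|\rangle_{9R''},$$
which implies (3.6).

For $x\in Q$, define
$$U_\nu(x):=\sup_{x\in R\in\mathcal T}\langle|v_\nu|^r\rangle_{3R},\qquad\Gamma_\nu(x):=\sup_{x\in R\in\mathcal T}\langle|g_\nu|^r\rangle_{3R}.$$
The cubes in these suprema are nested, so their closures have a common point in $Z$. Hence
$$\sum_\nu\Gamma_\nu^t\le C\lambda_Q^p\quad\text{on }Q. \tag{3.7}$$

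**Step 2. A good-$\lambda$ inequality.** Fix $\nu$, $\gamma\in(0,1)$ and a level $z>z_0:=\langle|v_\nu|^r\rangle_{3Q}$. The set $\{U_\nu>z\}$ is the disjoint union of the maximal $R\in\mathcal T$ with $\langle|v_\nu|^r\rangle_{3R}>z$. By maximality, these averages are at most $2^dz$.

Suppose such an $R$ contains a point where $\Gamma_\nu\le\gamma z$. Write $v_\nu=\tilde v+\nabla h$ with $\tilde v:=\Pi_a(g_\nu\mathbf 1_{3R})$. Then $h$ is harmonic in $D\cap3R$, and (E1) gives
$$\int|\tilde v|^r\le C\gamma z|R|,\qquad\langle|\nabla h|^r\rangle_{3R}\le Cz.$$
By (3.6) there is $C_2>1$, independent of $\gamma$, such that $U_\nu>C_2z$ implies $M(|\tilde v|^r)>z$ on $R$. The weak type of $M$ gives
$$|\{U_\nu>C_2z,\ \Gamma_\nu\le\gamma z\}|\le C\gamma|\{U_\nu>z\}|.$$

Multiply by $z^{t-1}$ and integrate from $z_0$ to a finite upper limit. For small $\gamma$ the right side can be absorbed. Also $z_0\le C\inf_Q\Gamma_\nu$ by (E1). Letting the upper limit tend to infinity, we obtain $\int_QU_\nu^t\le C\int_Q\Gamma_\nu^t$. With (3.7), this gives
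$$\int_Q\sum_\nu U_\nu^t\le C\lambda_Q^p|Q|. \tag{3.8}$$

**Step 3. Sparse domination.** Let $(Q_i)$ be the maximal dyadic cubes $R\subset Q$ for which either $R\notin\mathcal T$ or $\sum_\nu\langle|v_\nu|^r\rangle_{3R}^t>C_3\lambda_Q^p$. For large $C_3$, (3.8) gives $\sum_i|Q_i|\le|Q|/2$. Almost everywhere on the rest of $Q$ we have $|v|_p\le C\lambda_Q$, by Lebesgue differentiation.

The parent of $Q_i$ belongs to $\mathcal T$ and was not selected. Together with (3.7), this gives
$$\sum_\nu\big(\langle|v_\nu|^r\rangle_{3Q_i}^t+\langle|g_\nu|^r\rangle_{3Q_i}^t\big)\le C\lambda_Q^p.$$
Each $v_\nu-\Pi_a(g_\nu\mathbf 1_{3Q_i})$ is the gradient of a function in $V$ that is harmonic in $D\cap3Q_i$. The function $K_{Q_i}$ of Lemma 3.1 is the same for all $\nu$. That lemma and (E1) therefore give
$$|v-\Pi_a(g\mathbf 1_{3Q_i})|_p\le C\lambda_QK_{Q_i}\quad\text{on }Q_i.$$
Put $k_Q:=\mathbf 1_Q+\sum_iK_{Q_i}\mathbf 1_{Q_i}$. Then $\langle k_Q^{r'}\rangle_Q\le C$, and
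$$|\Pi_a(g\mathbf 1_{3Q})|_p\mathbf 1_Q\le C\lambda_Qk_Q+\sum_i|\Pi_a(g\mathbf 1_{3Q_i})|_p\mathbf 1_{Q_i}.$$

Iterate this inequality, starting from the cube containing $D$. We get $|\Pi_ag|_p\le C\sum_Q\lambda_Qk_Q$ a.e., where the sum runs over the cubes produced. The sets $Q\setminus\bigcup_iQ_i$ are disjoint and have measure at least $|Q|/2$. For $0\le\varphi\in L_2$, Hölder's inequality yields
$$\int|\Pi_ag|_p\,\varphi\le C\sum_Q|Q|\lambda_Q\langle\varphi^r\rangle_Q^{1/r}\le C\int\big(M(|g|_p^r)\big)^{1/r}\big(M(\varphi^r)\big)^{1/r}.$$
Since $r<2$, the last integral is at most $C\big\||g|_p\big\|_{L_2}\|\varphi\|_{L_2}$. ∎

### 3.4 Coefficients of high contrast

Lognormal inputs require a bound that does not involve the global contrast. Let $0<\ell\le1$, and assume only that
$$a\text{ has contrast at most }\kappa\text{ on }D\cap Q\text{ for every cube }Q\text{ of side }\ell. \tag{3.9}$$

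Let $Q_1,\dots,Q_n$ be the cubes of a grid of side $\ell/9$ that meet $D$, so that $n\le C\ell^{-d}$. Put $a_i:=\operatorname{ess\,inf}_{D\cap9Q_i}a$, and define seminorms on $V$ by
$$o_i(v):=(a_i\ell^{d-2})^{1/2}\operatorname{osc}_{3Q_i}v.$$
Let $\mathcal G:V'\to V$ be the inverse of $-\operatorname{div}(a\nabla\,\cdot)$. Define a symmetric nonnegative matrix $N$ by
$$N_{ij}:=\sup\{|F(\mathcal GF')|:\ F,F'\in V',\ |F|\le o_i,\ |F'|\le o_j\}.$$

**Lemma 3.4.** *The operator norm of $N$ on $\mathbb R^n$ is at most $C(d)\log(3n)$.*

*Proof.* It suffices to bound $\sum w_iw_jN_{ij}$ for nonnegative unit vectors $w$. Replacing $w_i^2$ by $(w_i^2+1/n)/2$ costs a factor of at most $2$, so we may assume $w_i^2\ge1/(2n)$. Define a measure on $D$ by
$$d\omega:=\sum_iw_i^2|3Q_i|^{-1}\mathbf 1_{3Q_i}\,dx.$$
Its mass is at most $1$, and its density is bounded above and away from zero.

Let $H$ be the self-adjoint operator on $L_2(D,\omega)$ given by the form $\int a|\nabla v|^2dx$ on $V$. Its heat kernel $k_t(z,\cdot)$ is bounded, nonnegative and in $V$, and has $\omega$-integral at most $1$ [11].

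A functional with $|F|\le o_i$ has a bounded density $\varphi$ with respect to $\omega$, and $e^{-tH}\varphi(z)=F(k_t(z,\cdot))$. The identity $H^{-1}=2\int_0^\infty e^{-2tH}dt$ therefore gives
$$\sum_{i,j}w_iw_jN_{ij}\le2\int_D\int_0^\infty\Big(\sum_iw_io_i(k_t(z,\cdot))\Big)^2dt\,d\omega(z). \tag{3.10}$$

Fix $z$ and put $v:=k_t(z,\cdot)$ and $M_i:=\langle1+v\rangle_{3Q_i}$. Then $\sum_iw_i^2M_i\le2$ and $M_i\le3n$. Set
$$\gamma:=\frac1{2d\log(3n)},\qquad\beta:=\frac2{1-\gamma},\qquad Y:=(1+v)^{1/\beta}.$$
Since $\beta\le4d/(2d-1)$, the Hölder and Sobolev–Poincaré inequalities give, with all averages over $3Q_i$,
$$\operatorname{osc}_{3Q_i}v\le C\langle|Y-\langle Y\rangle|^\beta\rangle^{1/\beta}\langle Y^\beta\rangle^{1-1/\beta}\le C\ell\langle|\nabla Y|^2\rangle^{1/2}M_i^{(1+\gamma)/2}.$$
Here $M_i^\gamma\le e$. By the Cauchy–Schwarz inequality and the bounded overlap of the cubes $3Q_i$,
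$$\Big(\sum_iw_io_i(v)\Big)^2\le C\int_Da\,(1+v)^{-1-\gamma}|\nabla v|^2dx=-C\frac d{dt}\int_D\Psi(v)\,d\omega,$$
where $\Psi(0)=\Psi'(0)=0$ and $\Psi''(v)=(1+v)^{-1-\gamma}$. The equality follows by testing the heat equation with $\Psi'(v)\in V$.

Since $0\le\Psi(v)\le v/\gamma$, the time integral in (3.10) is at most $C/\gamma$. ∎

We can now prove the main result of this section.

**Theorem 3.5.** *Let $1<p<\infty$ and assume (3.9). Then every finite or countable family $g$ of square-integrable vector fields satisfies*
$$\|\Pi_ag\|_{a,p}\le C(D,\kappa,p)\log(2/\ell)\,\|g\|_{a,p}.$$

*Proof.* The case $p=2$ is trivial. By monotone convergence and the self-adjointness of $\Pi_a$, we may assume that $g$ is finite and $p>2$. Minkowski's inequality then gives
$$\Big(\sum_\nu\|g_\nu\|_a^p\Big)^{1/p}\le\|g\|_{a,p}. \tag{3.11}$$
If the functions $h_\nu\in V$ are harmonic in $D\cap3Q_i$, Lemma 3.1 gives
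$$\|(\mathbf 1_{Q_i}\nabla h_\nu)\|_{a,p}\le C\Big(\sum_\nu o_i(h_\nu)^p\Big)^{1/p}. \tag{3.12}$$
Put $g^j:=g\mathbf 1_{Q_j}$. We estimate $\mathbf 1_{Q_i}\Pi_ag^j$ in two cases.

Suppose $3Q_i\cap3Q_j=\emptyset$, and write $\Pi_ag_\nu^j=\nabla h_\nu$. By the Hahn–Banach theorem, there is $F\in V'$ with $|F|\le o_i$ and $F(h_\nu)=o_i(h_\nu)$. The function $\mathcal GF$ is harmonic in $D\cap3Q_j$. Applying (3.12) to this single function gives
$$o_i(h_\nu)=\int a\,g_\nu^j\cdot\nabla\mathcal GF\,dx\le C\|g_\nu^j\|_a\,o_j(\mathcal GF)\le CN_{ij}\|g_\nu^j\|_a.$$
By (3.11) and (3.12), $\|\mathbf 1_{Q_i}\Pi_ag^j\|_{a,p}\le CN_{ij}\|g^j\|_{a,p}$.

Suppose $3Q_i\cap3Q_j\ne\emptyset$, so that $Q_j\subset9Q_i$. Let $\tilde a$ equal $a$ on $9Q_i$ and $a_i$ elsewhere. Then $(\Pi_a-\Pi_{\tilde a})g_\nu^j=\nabla h_\nu$ with $h_\nu$ harmonic in $D\cap9Q_i$. Poincaré's inequality gives $o_i(h_\nu)\le C\|g_\nu^j\|_a$. Proposition 3.3 for $\tilde a$, with (3.11) and (3.12), yields $\|\mathbf 1_{Q_i}\Pi_ag^j\|_{a,p}\le C\|g^j\|_{a,p}$.

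Each index belongs to boundedly many pairs of the second kind. Sum over $j$, take the $\ell_2$-norm in $i$, and apply Lemma 3.4. ∎

## 4 Application to parametric elliptic PDEs with lognormal and affine inputs

In this section Assumption A$_q$ is in force, and the two cases are treated together. We renumber the variables so that $(\rho_j)$ increases. Then $\rho_j\ge cj^{1/q}$, so $\sum_jj^{1/q}|\psi_j|\in L_\infty(D)$. Constants may depend on the data and on the fixed exponents.

### 4.1 Weighted $\ell_1$-summability

Put $B(\mathbf y):=\|b(\mathbf y)\|_{C^\alpha}$ in the lognormal case and $B:=0$ in the affine case. By Fernique's theorem for measurable seminorms [6, Theorem 2.8.5], $e^{2B}\in L_2(\mu)$. Write $J_{\mathbf s}:=\prod_jj^{s_j}$.

**Lemma 4.1.** *Let $0<\tau<1/q$, $m\in\mathbb N$ and $C_0\ge1$. For almost every $\mathbf y$,*
$$\Big\|\sum_{\max_js_j\le m}C_0^{|\mathbf s|}J_{\mathbf s}^\tau\,|\nabla\partial^{\mathbf s}u(\mathbf y)|\Big\|_{L_2(D)}\le Ce^{2B(\mathbf y)}.$$

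*Proof.* Put $\eta:=(1/q-\tau)/2$, and choose $p>1$ with $\eta p'>1$. Fix $\mathbf y$ and write $a=a(\mathbf y)$.

In the affine case, (3.9) holds with $\ell=1$ and $\kappa$ independent of $\mathbf y$. In the lognormal case it holds with $\kappa=e$ and $\ell=c(1+B)^{-1/\alpha}$. By Theorem 3.5, the norm of $\Pi_a$ with respect to $\|\cdot\|_{a,p}$ is at most
$$\Theta:=C\log(2+B)\ge1 .$$

Let $t_{\mathbf s}:=\partial^{\mathbf s}u(\mathbf y)/\mathbf s!$ and $\beta_{\mathbf s}:=\partial^{\mathbf s}a(\mathbf y)/(\mathbf s!\,a)$. Differentiating the weak form of (1.1) gives
$$\nabla t_{\mathbf s}=-\Pi_a\sum_{\mathbf 0\ne\mathbf s'\le\mathbf s}\beta_{\mathbf s'}\nabla t_{\mathbf s-\mathbf s'},\qquad\mathbf s\ne\mathbf 0.$$
In the lognormal case, $\beta_{\mathbf s}=\prod_j\psi_j^{s_j}/s_j!$. In the affine case, the only nonzero $\beta_{\mathbf s}$ with $\mathbf s\ne\mathbf 0$ are the functions $\psi_j/a$. In both cases
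$$\sum_{|\mathbf s|=i}J_{\mathbf s}^{1/q}|\beta_{\mathbf s}|\le K^i\quad\text{a.e. in }D,$$
with $K$ independent of $\mathbf y$.

Put $T_k:=\|(J_{\mathbf s}^{1/q}\nabla t_{\mathbf s})_{|\mathbf s|=k}\|_{a,p}$. Young's convolution inequality on $\mathbb F$, applied at each point of $D$, gives
$$T_k\le\Theta\sum_{i=1}^kK^iT_{k-i}.$$
By induction, $T_k\le(2K\Theta)^kT_0$. For $k\ge1$ we have $\log(2+B)\le(1+B/k)\log(2+k)$, so $\Theta^k\le(C\log(2+k))^ke^B$. Also $T_0\le(\operatorname{ess\,inf}a)^{-1/2}\|f\|_{V'}$ and $\operatorname{ess\,inf}a\ge ce^{-B}$. Consequently,
$$\big\|\,|(J_{\mathbf s}^{1/q}\nabla t_{\mathbf s})_{|\mathbf s|=k}|_p\big\|_{L_2(D)}\le C\,(C\log(2+k))^ke^{2B}.$$

If $\max_js_j\le m$ and $|\mathbf s|=k$, then $\mathbf s!\le m^k$ and $J_{\mathbf s}\ge k!/m^k$. Moreover, $\sum_{\max_js_j\le m}J_{\mathbf s}^{-\eta p'}<\infty$. By Hölder's inequality, the norm in the lemma is at most
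$$Ce^{2B}\sum_{k\ge0}(C\log(2+k))^k(k!)^{-\eta},$$
and this series converges. ∎

**Theorem 4.2.** *Let Assumption A$_q$ hold, $0<\tau<1/q$ and $\theta\ge0$. Then*
$$\Big\|\sum_{\mathbf s\in\mathbb F}\sigma_{\mathbf s}|\nabla u_{\mathbf s}|\Big\|_{L_2(D)}<\infty,\qquad\sigma_{\mathbf s}=\sigma_{\mathbf s}(\tau,\theta):=p_{\mathbf s}(\theta)\prod_{j\in\operatorname{supp}\mathbf s}j^\tau.$$
*In particular, $(G(u_{\mathbf s}))\in\ell_p(\mathbb F)$ for every $G\in V'$ and every $p>0$ with $1/p<1/q+1$.*

*Proof.* Fix an integer $m$ with $\tau(m-1)>1$ and $m/2>\theta+1$. Let $\chi:=1$ in the Gaussian case and $\chi(y):=1-y^2$ in the Jacobi case. For $k\le i$, the univariate polynomials satisfy the classical integration by parts formula
$$\int v^{(k)}P_i^{(k)}\chi^k\,d\mu=\lambda_{i,k}\int vP_i\,d\mu.$$
Here $\lambda_{i,k}=\prod_{l=0}^{k-1}(i-l)$ for Hermite polynomials, and $\lambda_{i,k}=\prod_{l=0}^{k-1}(i-l)(i+l+\alpha_1+\alpha_2+1)$ for Jacobi polynomials.

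Put $R_i:=P_i^{(k)}\chi^k/\lambda_{i,k}$ with $k=\min(i,m)$. Then $R_0=1$ and $|R_i|\le C$ for $i\le m$. Taking $v=P_i$ shows that $\|R_i\|_{L_2(\mu)}\le C(1+i)^{-m/2}$ for $i>m$.

The solution is smooth in each finite set of variables, with derivatives of at most exponential growth. Thus
$$u_{\mathbf s}=\int\partial^{\mathbf s\wedge m}u(\mathbf y)\prod_jR_{s_j}(y_j)\,d\mu(\mathbf y),\qquad(\mathbf s\wedge m)_j:=\min(s_j,m).$$

Split $\mathbf s=\mathbf s'+\mathbf s''$, where $\mathbf s'$ contains the entries at most $m$ and $\mathbf s''$ contains the others. For a suitable $C_0$,
$$\sigma_{\mathbf s'}\prod_j\|R_{s_j'}\|_\infty\le C_0^{|\mathbf s'|}J_{\mathbf s'}^\tau.$$
For fixed $\mathbf s''$, Minkowski's inequality and Lemma 4.1 give
$$\Big\|\sum_{\mathbf s'}\sigma_{\mathbf s}|\nabla u_{\mathbf s}|\Big\|_{L_2(D)}\le C\sigma_{\mathbf s''}\int e^{2B}\prod_{j\in\operatorname{supp}\mathbf s''}j^{-\tau m}|R_{s_j''}(y_j)|\,d\mu .$$
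By the Cauchy–Schwarz inequality, the right side is at most
$$C\prod_{j\in\operatorname{supp}\mathbf s''}Cj^{-\tau(m-1)}(1+s_j'')^{\theta-m/2}.$$
The sum of these bounds over $\mathbf s''$ is at most $C\prod_j(1+Cj^{-\tau(m-1)})<\infty$. This proves the first assertion.

The product form of the weights gives
$$\sum_{\mathbf s}\sigma_{\mathbf s}^{-1/\tau_0}<\infty\qquad\text{for }0<\tau_0<\min(\tau,\theta). \tag{4.1}$$
Write $G(v)=\int g\cdot\nabla v$ with $\|g\|_{L_2}=\|G\|_{V'}$. The first assertion gives $\sum\sigma_{\mathbf s}|G(u_{\mathbf s})|<\infty$. The second now follows from (4.1) and Hölder's inequality. ∎

### 4.2 Approximation by truncations of the gpc expansion

For a finite set $\Lambda\subset\mathbb F$, put $S_\Lambda u:=\sum_{\mathbf s\in\Lambda}u_{\mathbf s}P_{\mathbf s}$. Define the weak norm
$$\|v\|_{\rm w}:=\sup_{\|G\|_{V'}\le1}\|G(v)\|_{L_2(\mu)}.$$

**Theorem 4.3.** *Let $0<\tau<1/q$ and $\eta>0$. For every integer $N\ge2$ there is a set $\Lambda$, with $|\Lambda|\le CN$ and $p_{\mathbf s}(1)\le N^\eta$ on $\Lambda$, such that $e:=u-S_\Lambda u$ satisfies*
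$$\|e\|_{\rm w}\le CN^{-\tau-1/2},\qquad\|e\|_{\mathcal L_2(V)}\le CN^{-\tau},$$
$$\|e\|_{\mathcal L_2(L_2(D))}\le CN^{-\tau-\min(1/2,1/d)}\sqrt{\log N}.$$
*In the affine case, also $\|e\|_{L_\infty(\mathbb U^\infty,V)}\le CN^{-\tau}$.*

*Proof.* Assume $f\ne0$. Take $\sigma_{\mathbf s}=\sigma_{\mathbf s}(\tau_1,\theta)$ with $\tau<\tau_1<1/q$ and $\theta>\max(\tau,(\tau+\frac12)/\eta)$. Put
$$w:=\sum_{\mathbf s}\sigma_{\mathbf s}|\nabla u_{\mathbf s}|\in L_2(D),\qquad\pi_{\mathbf s}:=\|w\|_{L_2}^{-2}\int_Dw\,\sigma_{\mathbf s}|\nabla u_{\mathbf s}|\,dx.$$
Then $\sum\pi_{\mathbf s}=1$. Define
$$\Lambda:=\{\mathbf s:\sigma_{\mathbf s}\le N^\tau\}\cup\{\mathbf s:\sigma_{\mathbf s}\le N^{\tau+1/2},\ \pi_{\mathbf s}>1/N\}.$$
By (4.1), $|\Lambda|\le CN$. The choice of $\theta$ gives $p_{\mathbf s}(1)\le N^\eta$ on $\Lambda$. Outside $\Lambda$ we have $\sigma_{\mathbf s}^{-2}\pi_{\mathbf s}\le N^{-2\tau-1}$.

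Let $G(v)=\int g\cdot\nabla v$ with $\|g\|_{L_2}\le1$. By the Cauchy–Schwarz inequality,
$$|G(u_{\mathbf s})|^2\le\|w\|_{L_2}^2\,\sigma_{\mathbf s}^{-2}\pi_{\mathbf s}\int_{\{w>0\}}|g|^2\,\frac{\sigma_{\mathbf s}|\nabla u_{\mathbf s}|}{w}\,dx.$$
The integrals on the right sum to at most $1$. Parseval's identity gives the bound for $\|e\|_{\rm w}$.

Next, $\sum_{\mathbf s\notin\Lambda}|\nabla u_{\mathbf s}|\le N^{-\tau}w$ gives the bound in $\mathcal L_2(V)$. In the affine case, $\|P_{\mathbf s}\|_\infty\le p_{\mathbf s}(\theta_0)$ for some $\theta_0$ [29, Section 7.32]. Theorem 4.2 with $\theta+\theta_0$ then gives the uniform bound in the same way.

Finally, let $(\varphi_i)$ be the $L_2$-orthonormal Dirichlet eigenfunctions of $-\Delta$ on $D$, with increasing eigenvalues $\lambda_i\ge ci^{2/d}$. The functional $v\mapsto\int v\varphi_i$ has norm $\lambda_i^{-1/2}$ in $V'$. Hence
$$\|e\|^2_{\mathcal L_2(L_2(D))}\le\|e\|_{\rm w}^2\sum_{i\le N}\lambda_i^{-1}+\lambda_{N+1}^{-1}\|e\|_{\mathcal L_2(V)}^2,$$
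which gives the remaining bound. ∎

### 4.3 Approximation by deep ReLU neural networks

**Theorem 4.4.** *Let Assumption A$_q$ hold, $0<\tau<1/q$ and $\delta>0$. For every $n\in\mathbb N$ there is a deep ReLU neural network $\boldsymbol\phi_n=(\phi_{\mathbf s})_{\mathbf s\in\Lambda_n}$ such that, with $\Phi_n:=\sum_{\mathbf s\in\Lambda_n}u_{\mathbf s}\phi_{\mathbf s}$, the following hold.*

(i) *$W(\boldsymbol\phi_n)\le n$ and $L(\boldsymbol\phi_n)\le Cn^\delta$.*

(ii) *For every $G\in V'$, the function $G(\Phi_n)$ is a network of size at most $n$, and*
$$\|G(u)-G(\Phi_n)\|_{L_2(\mu)}\le C\|G\|_{V'}\,n^{-\tau-1/2}.$$

(iii) *$\|u-\Phi_n\|_{\mathcal L_2(L_2(D))}\le Cn^{-\tau-\min(1/2,1/d)}$.*

(iv) *$\|u-\Phi_n\|_{\mathcal L_2(V)}\le Cn^{-\tau}$. In the affine case this bound also holds in $L_\infty(\mathbb U^\infty,V)$.*

*The constant $C$ does not depend on $n$ or $G$.*

*Proof.* Apply Theorem 4.3 with an exponent $\tau'\in(\tau,1/q)$ and a small $\eta$. For each $\mathbf s\in\Lambda$, take $\phi_{\mathbf s}$ from Lemma 2.2 with $m=\lceil N^\eta\rceil$. The parallelization of these networks has size at most $CN^{1+4\eta}$ and depth at most $CN^{4\eta}$.

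In each of the norms considered, the difference $S_\Lambda u-\Phi_n$ is bounded by $CNe^{-m}$. This decays faster than every power of $N$.

Choose $N=\lfloor cn^{1/(1+4\eta)}\rfloor$ with $c$ small. For sufficiently small $\eta$, all the claims follow for large $n$. For the remaining $n$, use the zero network and enlarge $C$. ∎

### 4.4 Optimality of the rates

A network of size $n$ depends on at most $n$ variables, whatever its depth and weights. For a Hilbert space $X$, let $E_n(v;X)$ be the distance in $\mathcal L_2(X)$ from $v$ to the set of all functions of at most $n$ of the variables $y_j$.

**Theorem 4.5.** *For every $D$ and $q$, in both the affine and the lognormal case, there are data satisfying Assumption A$_q$, a functional $G\in V'$ and a number $k>0$ such that, for $n\ge2$,*
$$E_n(G(u);\mathbb R)\ge\frac{c\,n^{-1/q-1/2}}{\log^kn},\qquad E_n(u;V)\ge\frac{c\,n^{-1/q}}{\log^kn},\qquad E_n(u;L_2(D))\ge\frac{c\,n^{-1/q-1/d}}{\log^kn}.$$
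*If the $n$ variables are chosen independently of $f$ and $G$, then for some $f$ and $G$ of norm one the error for $G(u)$ is at least $c\,n^{-1/q}\log^{-k}n$.*

*Proof.* Put $g_j:=(j\log^2(j+2))^{-1/2}$ and $\rho_j:=2g_j^{-2/q}$. Since $\sum g_j^2<\infty$, there are disjoint cubes $D_j\subset D$ of side $\ell_j=cg_j^{2/d}$.

Let $\chi_j$ be rescaled copies of a smooth cut-off, with $0\le\chi_j\le1$, supported in $D_j$ and equal to $1$ on $\frac12D_j$. Put $\psi_j:=\chi_j/\rho_j$ and $\bar a:=1$. Then Assumption A$_q$ holds. Indeed, in the lognormal case and for $0<\alpha<\min(1,d/q)$,
$$\|b\|_{C^\alpha}\le C\sup_j|y_j|\rho_j^{-1}\ell_j^{-\alpha}<\infty\quad\text{almost surely}.$$

Let $v_j$ be rescaled copies of a smooth bump, supported in $\frac12D_j$, with $\|v_j\|_V=1$. Then $\|v_j\|_{L_2}=c\ell_j$. Take $f=G:=-\Delta\sum_jg_jv_j$. On the support of $v_j$, the coefficient equals the constant $a_j=1+y_j/\rho_j$ or $a_j=\exp(y_j/\rho_j)$. Therefore
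$$u=\sum_jg_ja_j^{-1}v_j,\qquad G(u)=\sum_jg_j^2a_j^{-1}.$$

The random variables $a_j^{-1}$ are independent and have variance at least $c\rho_j^{-2}$. The best approximation by a function of given variables is the conditional expectation. Any set of $n$ variables omits at least $n$ of $y_1,\dots,y_{2n}$. The three errors are thus at least
$$c\sqrt n\,g_{2n}^2\rho_{2n}^{-1},\qquad c\sqrt n\,g_{2n}\rho_{2n}^{-1},\qquad c\sqrt n\,g_{2n}\ell_{2n}\rho_{2n}^{-1},$$
respectively. These are the stated bounds.

For the last claim, choose an omitted index $j\le n+1$ and take $f=G=-\Delta v_j$. Then $G(u)=a_j^{-1}$, and the error is at least $c\rho_{n+1}^{-1}$. ∎

The limiting exponents in Theorem 4.4(ii) and (iv) are therefore optimal in every dimension, and the one in (iii) is optimal for $d\ge2$.

## References

[1] S. Armstrong, T. Kuusi, J.-C. Mourrat. *Quantitative Stochastic Homogenization and Large-Scale Regularity.* Springer, 2019.

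[2] P. Auscher, J. M. Martell. Weighted norm inequalities, off-diagonal estimates and elliptic operators. Part III. *J. Funct. Anal.* 241, 2006.

[3] M. Avellaneda, F.-H. Lin. Compactness methods in the theory of homogenization. *Comm. Pure Appl. Math.* 40, 1987.

[4] M. Bachmayr, A. Cohen, R. DeVore, G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part II: lognormal coefficients. *ESAIM Math. Model. Numer. Anal.* 51, 2017.

[5] M. Bachmayr, A. Cohen, G. Migliorati. Sparse polynomial approximation of parametric elliptic PDEs. Part I: affine coefficients. *ESAIM Math. Model. Numer. Anal.* 51, 2017.

[6] V. I. Bogachev. *Gaussian Measures.* AMS, 1998.

[7] H. F. Bohnenblust, E. Hille. On the absolute convergence of Dirichlet series. *Ann. of Math.* 32, 1931.

[8] L. Caffarelli, I. Peral. On $W^{1,p}$ estimates for elliptic equations in divergence form. *Comm. Pure Appl. Math.* 51, 1998.

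[9] A. Cohen, R. DeVore, C. Schwab. Analytic regularity and polynomial approximation of parametric and stochastic elliptic PDE's. *Anal. Appl.* 9, 2011.

[10] G. Dal Maso. *An Introduction to Γ-Convergence.* Birkhäuser, 1993.

[11] E. B. Davies. *Heat Kernels and Spectral Theory.* Cambridge University Press, 1989.

[12] D. Dũng, V. K. Nguyen, V. H. Hoang. Sparsity for parametric PDEs with log-gamma random inputs and applications. arXiv:2603.14813.

[13] D. Dũng, V. K. Nguyen, D. T. Pham. Deep ReLU neural network approximation in Bochner spaces and applications to parametric PDEs. arXiv:2111.05854.

[14] D. Dũng, V. K. Nguyen, C. Schwab, J. Zech. Analyticity and sparsity in uncertainty quantification for PDEs with Gaussian random field inputs. arXiv:2201.01912.

[15] C. Fefferman, E. M. Stein. Some maximal inequalities. *Amer. J. Math.* 93, 1971.

[16] A. Gloria, S. Neukamm, F. Otto. A regularity theory for random elliptic operators. *Milan J. Math.* 88, 2020.

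[17] K. Gröger. A $W^{1,p}$-estimate for solutions to mixed boundary value problems for second order elliptic differential equations. *Math. Ann.* 283, 1989.

[18] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint (cited from memory; no proof here depends on it).

[19] Q. Han, F.-H. Lin. *Elliptic Partial Differential Equations.* 2nd ed., AMS, 2011.

[20] V. V. Jikov, S. M. Kozlov, O. A. Oleinik. *Homogenization of Differential Operators and Integral Functionals.* Springer, 1994.

[21] A. K. Lerner. On pointwise estimates involving sparse operators. *New York J. Math.* 22, 2016.

[22] Y. Li, G. Zhang. Nearly optimal Kolmogorov widths under holomorphic mappings. arXiv:2608.05581.

[23] C. Marcati, M. Marić, C. Schwab, J. Zech. Neural and spectral operator surrogates on Gaussian spaces. arXiv:2607.08492.

[24] C. Marcati, C. Schwab, J. Zech. Sparsity for infinite-parametric holomorphic functions on Gaussian spaces. arXiv:2504.21639.

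[25] N. G. Meyers. An $L^p$-estimate for the gradient of solutions of second order elliptic divergence equations. *Ann. Scuola Norm. Sup. Pisa* 17, 1963.

[26] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. *Proc. ACM-SIAM SODA*, 2018.

[27] C. Schwab, J. Zech. Deep learning in high dimension: Neural network expression rates for generalized polynomial chaos expansions in UQ. *Anal. Appl.* 17, 2019.

[28] C. Schwab, J. Zech. Deep learning in high dimension: Neural network approximation of analytic functions in $L^2(\mathbb R^d,\gamma_d)$. arXiv:2111.07080.

[29] G. Szegő. *Orthogonal Polynomials.* 4th ed., AMS, 1975.
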